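# Understanding Pattern Erasure in Contrastive Learning via the Sticky Weight Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

On orthogonal mixture data, a ReLU network trained by Contrastive Learning (CL) obeys a *sticky weight rule* (Tian, 2022): a weight that reaches zero never moves again. We ask how many modes of the mixture survive this rule. We study a 2-layer network of width $K$, initialized with a small first layer and an orthonormal second layer, and trained with InfoNCE or another smooth contrastive loss. If the mode frequencies follow a Zipf law with exponent $s>1$, the early phase of training keeps $(1+o(1))\log_2K$ modes and maps all others to zero forever. For $s\le1$ the count is again logarithmic, with a different explicit constant. For arbitrary frequencies, $O(\log K)$ modes suffice to erase every mode that is rarer than they are by a fixed factor. We also analyze training with fixed pairwise importance and normalized layers, at every width. There the limiting rank is at most one plus the number of nonpositive eigenvalues of the contrastive covariance, and this bound is attained. In particular, a positive definite covariance leaves exactly one mode.

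## 1 Introduction

Tian (2022) describes CL as an interaction between two players. A max player updates the network to increase a contrastive energy, and a min player updates the importance $\alpha$ of each pair of samples. With $\alpha$ fixed, a deep linear max player collapses to one principal direction. A single ReLU node trained on an orthogonal mixture selects one mode, and the choice depends on its initialization.

There are two reasons to hope that a full network does better. Different nodes may select different modes, so a wide layer might collect them all (Tian, 2023). The min player also reweights the pairs that remain confused, so modes that were missed at first might be learned later.

However, a node selects its mode by driving its other weights to zero, where they stick. Once every node has dropped a mode, no choice of $\alpha$ can bring it back. This leads to our question: **how many modes are left by the time the min player starts to act?**

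We show that from small initialization the answer is logarithmic in the width. Each node first runs an independent race among the modes. Under a Zipf law with $s>1$, the $r$-th most frequent mode wins with probability $2^{-r+o(r)}$, although its frequency is only polynomially small (Thm. 1). The races end before $\alpha$ changes appreciably, so their outcome constrains the rest of training under the actual loss (Thm. 2). Keeping all $M$ modes therefore takes width $2^{M+o(M)}$, whereas width of order $M\log M$ suffices when the frequencies are equal. Thm. 3 gives a bound for arbitrary frequencies, with an explicit initialization scale.

We then turn to the normalized 2-layer max player, whose dynamics was previously understood for one hidden node. We prove convergence at every width and find the largest possible rank of the limit (Thm. 4). Rank above one requires a nonpositive eigenvalue of the contrastive covariance, so ReLU and width alone do not produce it.

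## 2 Related Work

**ReLU networks in contrastive learning.** Tian (2022) proves the sticky weight rule and the selection of one mode by one node. For several nodes, he shows that a local optimum either uses one mode or has rank above one. That result does not bound the rank or say when the second case occurs. Tian (2023) shows that each mode of a categorical model gives a local optimum for one node, and leaves the probabilities of their basins for future work. Thm. 1 determines these probabilities on the exponential scale. In other data models, Wen and Li (2021) prove recovery of sparse features, and Liao et al. (2026) study how imbalance limits the specialization of neurons. We know of no earlier law relating the width to the number of permanently erased modes.

**Training from small initialization.** Simon et al. (2023) show that linearized self-supervised models learn eigendirections one after another. This relies on unlearned directions remaining available. In supervised ReLU networks, early alignment of neurons was identified by Maennel et al. (2018), and it can lead to spurious stationary points (Boursier and Flammarion, 2025). Boursier et al. (2022) analyze regression on orthogonal inputs, where inactive neuron–input pairs also stay inactive. Dana et al. (2025) show that, with a suitable initialization, regression on nearly orthogonal inputs needs width only logarithmic in the number of inputs.

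**Sources of our techniques.** The race resembles multilateral Lanchester attrition (Kress et al., 2018). Lemma 2 is a time-reversed form of the monotonicity of Collatz–Wielandt bounds. The eigenvalue count in Thm. 4 adapts an argument of Kingman (1961) for stable genetic polymorphisms.

## 3 Contrastive Learning with Sticky Weights

**Notation.** There are $N$ samples $x[i]\in\mathbb R^M$ with augmented views $x[i']$. The network is $z=W_2(W_1x)_+$, where $W_1\in\mathbb R^{K\times M}$ and $(\cdot)_+$ is the entrywise positive part. Put $d_{ij}^2=\|z[i]-z[j]\|^2/2$ and $d_i^2=\|z[i]-z[i']\|^2/2$. The loss is

$$\mathcal L=\sum_i\phi(\xi_i),\qquad \xi_i=\sum_{j\ne i}\psi(d_i^2-d_{ij}^2),$$

where $\phi,\psi$ are $C^2$ with positive derivatives. InfoNCE is the case $\phi(x)=\tau\log(1+x)$, $\psi(x)=e^{x/\tau}$. The pairwise importance is $\alpha_{ij}=\phi'(\xi_i)\psi'(d_i^2-d_{ij}^2)>0$. The contrastive covariance is

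$$X_\alpha=\sum_{i\neq j}\alpha_{ij}\Big[(x[i]-x[j])(x[i]-x[j])^\top-(x[i]-x[i'])(x[i]-x[i'])^\top\Big].$$

We write $\Phi$ for the standard normal distribution function.

### 3.1 The data model and the dynamics

**Assumption 1 (Orthogonal mixture).** Each sample has a mode $m(i)$, with $x[i]=a_ie_{m(i)}$ and $x[i']=a_i'e_{m(i)}$ for some $a_i,a_i'>0$. All $M\ge2$ modes occur.

This is the model of Tian (2022). It makes all off-diagonal entries of $X_\alpha$ negative, and it gives $z=W_2Wx$ with $W:=(W_1)_+$. Take the derivative of ReLU at zero to be zero. By the chain rule (Tian, 2022, Thms. 1 and 4), gradient flow on $\mathcal L$ is

$$\dot W_2=W_2WX_\alpha W^\top,\qquad \dot W=\mathbf 1[W>0]\odot\big(W_2^\top W_2WX_\alpha\big),\tag{1}$$

where $\alpha$ is evaluated at the current weights. A solution follows the smooth equation on its current support and drops each entry that reaches zero.

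We call a positive entry of $W$ *alive*. Mode $m$ is *erased* if column $m$ of $W$ is zero. All samples of an erased mode are mapped to zero at all later times.

### 3.2 The covariance at small weights

Let $p_1\ge\dots\ge p_M$ be the fractions of samples in the modes, and put $P_r=p_1+\dots+p_r$. Secs. 4 and 5 use Assumption 1 together with the following.

**Assumption 2 (Modes differ only in frequency).** The average $\bar a$ of $a_i$, and the average $\bar b$ of $a_i^2-\frac{N-1}{2N}(a_i-a_i')^2$, are the same within every mode. Moreover $\chi:=\bar a^2/\bar b\in(0,1]$.

Unit amplitudes without augmentation give $\chi=1$, which is the categorical model of Tian (2023). Varying amplitudes with weak augmentation give $\chi<1$.

At $W=0$, all $\alpha_{ij}$ equal a constant $\alpha_0$. Expanding the sum gives $X_\alpha=2\alpha_0N^2\bar b\,X$, where

$$X=\operatorname{diag}(p)-\chi pp^\top,\qquad 0\preceq X\preceq p_1I.$$

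We divide $X_\alpha$ by $2\alpha_0N^2\bar b$, which only rescales time. Since $\alpha$ is a $C^1$ function of the squared distances, there is $L\ge1$ such that

$$\|X_\alpha-X\|_2\le L\|W_2W\|_F^2\quad\text{whenever the right side is at most }1.\tag{2}$$

For InfoNCE, $|\log(\alpha_{ij}/\alpha_0)|\le2\max_{k\ne l}|d_k^2-d_{kl}^2|/\tau$, so $L$ depends only on $\tau$ and the amplitudes.

## 4 One ReLU Node Runs a Race

Consider one node with covariance $X$ and initial weights $g\sim\mathcal N(0,I_M)$. Its positive part starts at $w(0)=g_+$ and follows

$$\dot w_l=\mathbf 1[w_l>0]\;p_l\,(w_l-\chi\bar w),\qquad \bar w:=\sum_mp_mw_m.\tag{3}$$

Each mode amplifies its own weight, and all modes feel the common inhibition $\chi\bar w$.

**Lemma 1.** For almost every $g$ with $g_+\ne0$, exactly one coordinate is alive after a finite time.

This is a finite-time form of Thm. 5 of Tian (2022). We call the remaining coordinate the *winner*, and write $\pi_m$ for the probability that mode $m$ wins.

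The order in which the other coordinates die can be complicated. The next lemma lets us ignore it. For alive $l$, let $\rho_l=\dot w_l/w_l$ be its growth rate. Put $\rho=\max_l\rho_l$, with $\rho=-\infty$ if $w=0$.

**Lemma 2 (The leading growth rate never decreases).** The function $\rho(t)$ is nondecreasing. In particular, if $m$ wins, then $\rho(t)\le X_{mm}\le p_m$ for all $t$.

Thus a rare mode can win only if no frequent mode ever grows quickly. This places a constraint on the initial weight of almost every more frequent mode.

**Theorem 1 (Which mode wins).** Let $p_m\propto m^{-s}$ for $1\le m\le M$.

(a) If $s>1$, there is $C=C(s)$ such that, for all $r\le M$,

$$2^{-r}e^{-Cr^{1/s}}\le\min_{m\le r}\pi_m\le\sum_{m\ge r}\pi_m\le2^{-r}e^{Cr^{1/s}}.$$

(b) Fix $0<s\le1$ and $\chi$, and let $r,M\to\infty$ with $P_r\to0$. Then $\min_{m\le r}\pi_m$ and $\sum_{m\ge r}\pi_m$ both equal $\Phi(\chi/\sqrt{2\pi})^{\,r+o(r)}$.

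In case (a), rare modes carry too little mass to inhibit anything. Mode $r$ then needs nearly all its predecessors to start at or below zero. In case (b), the long tail supplies a nearly constant inhibition $\chi\,\mathbb E(g_1)_+=\chi/\sqrt{2\pi}$. The predecessors then only need to start below that level. For $s<1$, the condition $P_r\to0$ just says that $r=o(M)$.

## 5 A Network of Width $K$ Keeps About $\log K$ Modes

We now return to the full dynamics (1), in which $\alpha$ adapts and both layers are trained. We initialize with

$$W_1(0)=\sigma G,\qquad W_2(0)^\top W_2(0)=I_K,\tag{4}$$

where $G$ has independent standard normal entries. The results also hold if $W_2$ is frozen, which includes the 1-layer network $z=(W_1x)_+$.

Let $\mathcal S$ be the set of winners of the $K$ independent races started from the rows of $G$.

**Theorem 2 (The outcome of the races is permanent).** For almost every $G$, there are $T,\sigma_0>0$ such that the following holds for $0<\sigma<\sigma_0$. At time $T$, the modes that are not erased are exactly those in $\mathcal S$. At every later time they form a subset of $\mathcal S$, with equality if $W_2$ is frozen.

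The set $\mathcal S$ does not depend on the loss or on its temperature.

**Corollary 1 (The logarithmic law).** Let $p_m\propto m^{-s}$ and put

$$R=\begin{cases}\log_2K,&s>1,\\[3pt] \log K\big/\log\big(1/\Phi(\chi/\sqrt{2\pi})\big),&0<s\le1.\end{cases}$$

Let $K\to\infty$ with $M\ge R$. If $s\le1$, assume also that $P_{\lceil R\rceil}\to0$. Then for every $\delta\in(0,1)$, with probability tending to one,

$$\{m:m\le(1-\delta)R\}\subseteq\mathcal S\subseteq\{m:m\le(1+\delta)R\}.$$

For $s>1$, doubling the width buys about one more mode. For $s\le1$ and $\chi=1$, it buys about $1.64$.

The next result needs no Zipf law, and it says how small $\sigma$ has to be.

**Theorem 3 (Arbitrary frequencies).** For every $\delta\in(0,1)$, there is $c=c(\delta)>0$ with the following property. Fix any frequencies and any $n\le M$, and put $Q=3\max(1,\|G\|_F)/(\chi p_M)$. With probability at least $1-2Ke^{-cn}$, for all

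$$0<\sigma\le\delta L^{-1/2}\,Q^{-8p_1/(\delta p_n)},$$

every mode with $p_m\le(1-\delta)p_n$ is erased by time $2\log Q/(\delta p_n)$.

For example, suppose that $C\log K$ modes are twice as frequent as the others, where $C$ is a large constant. Then an initialization that is polynomially small in $K$ and $M$ erases all the others, even if they make up almost all of the data. With equal frequencies, symmetry instead gives $\pi_m=(1-2^{-M})/M$, so $O(M\log M)$ nodes collect every mode.

**Remark (Erasure is a failure of optimization).** Take InfoNCE with $a_i=a_i'=1$, and let $z_m$ be the output on mode $m$. Then

$$\frac{\mathcal L}{\tau N}=\log N+\sum_mp_m\log\sum_lp_le^{-\|z_m-z_l\|^2/(2\tau)}.$$

The infimum is $\log N-H(p)$, where $H$ is the entropy. Even one node approaches it, by spacing its weights far apart. After erasure, all modes outside $\mathcal S$ share one output, so the displayed quantity is at least $\log N-\log(|\mathcal S|+1)$. In Corollary 1 with $s<1$, training therefore gains at most $\log\log K+O(1)$ out of an available $\log M-O(1)$.

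## 6 Width Does Not Help the Normalized Max Player

We now consider the constrained problem of Tian (2022), under Assumption 1 alone. Fix any positive $\alpha$. The max player maximizes

$$\mathcal E=\tfrac12\operatorname{tr}(W_2WX_\alpha W^\top W_2^\top)\quad\text{on}\quad\Theta=\{W\ge0,\ \|W\|_F=\|W_2\|_F=1\}.$$

Its projected gradient flow with sticky weights is

$$\dot W_2=W_2WX_\alpha W^\top-2\mathcal EW_2,\qquad\dot W=\mathbf 1[W>0]\odot(W_2^\top W_2WX_\alpha)-2\mathcal EW.\tag{5}$$

To initialize, draw both layers with independent standard normal entries, take $W=(W_1)_+$ conditioned on $W\neq0$, and normalize. The layers now have the same scale, so the nodes compete through $W_2$.

**Theorem 4 (Rank is controlled by nonpositive eigenvalues).** Let $q$ be the number of nonpositive eigenvalues of $X_\alpha$. Parts (a)–(c) hold for every width and output dimension.

(a) The flow (5) converges. Almost surely, if its limit has $\mathcal E>0$, then the limit has $\operatorname{rank}W_2=1$ and $\operatorname{rank}W\le q+1$.

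(b) If $q=0$, then almost surely the limit is $W=ve_m^\top$, $W_2=bv^\top$, for some mode $m$ and unit vectors $b$ and $v\ge0$.

(c) Every local maximum on $\Theta$ with $\mathcal E>0$ has $\operatorname{rank}W\le\min(2,q+1)$.

(d) For every $q\ge1$, there are data and $\alpha$ for which the flow with $K=q+1$ converges, with positive probability, to a point with $\mathcal E>0$ and $\operatorname{rank}W=q+1$.

**Remark.** Without augmentation, $u^\top X_\alpha u=\sum_{i\ne j}\alpha_{ij}(u^\top x[i]-u^\top x[j])^2$. This form is positive definite as soon as one mode occurs with two amplitudes, and it stays so under weak augmentation. In this regime a network of any width ends up like a single node. Parts (c) and (d) also show that limits of rank three or more do occur, and that they are never local maxima.

## 7 Conclusion and Future Work

The sticky weight rule makes the early choices of the max player irreversible. From the initialization (4) with small $\sigma$, a width-$K$ network keeps only logarithmically many Zipf-distributed modes, whatever the min player does afterwards. With normalized layers and a fixed positive definite contrastive covariance, it keeps one.

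**Future work.** Our results are theoretical. They use exact orthogonality and the zero slope of ReLU, and noise or a leaky activation may turn erasure into a long delay. Sec. 5 does not cover normalized outputs or a general initial second layer. For Zipf laws, the scale in Thm. 3 is quasi-polynomially small when $n$ is of order $\log K$. We have not proved that a polynomial scale suffices there.

## A Proofs

Lemmas 3–5 are stated and proved in Appendix B.

### A.1 Section 4

It is convenient to let dead coordinates keep moving. Define the *extended race* by

$$\dot v=Xv_+,\qquad v(0)=g.\tag{6}$$

A nonpositive coordinate has derivative $-\chi p_l\bar w\le0$, so $v_+=w$ solves (3). The field in (6) is globally Lipschitz, so its time-$t$ map is bi-Lipschitz. In particular, it preserves null sets. On each support, (3) is a linear equation, so a nonzero $w$ cannot reach the zero vector in finite time.

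**Proof of Lemma 1.** Suppose that the final support $S$ has at least two elements. By Perron–Frobenius, the least eigenvalue of the principal submatrix $X_S$ is simple and has a positive eigenvector $c_S$.

If $w_S$ is not parallel to $c_S$, the direction of $e^{tX_S}w_S$ converges to a vector orthogonal to $c_S$. That vector has a negative entry, which contradicts the persistence of $S$. Hence, at some integer time, $v$ lies in the null set $\{v:v_S\parallel c_S\}$. The corresponding initial points form a countable union of null sets. ∎

**Proof of Lemma 2.** We have $\rho_l=X_{ll}-\sum_{m\ne l}|X_{lm}|w_m/w_l$. Between deaths, summing over alive $m$,

$$\dot\rho_l=\sum_{m\ne l}|X_{lm}|\frac{w_m}{w_l}(\rho_l-\rho_m).$$

This is nonnegative when $l$ attains the maximum. So the locally Lipschitz function $\rho$ is nondecreasing between deaths.

At a death, some coordinate stays positive. The rates of the dying coordinates therefore tend to $-\infty$, while the other rates are continuous. Hence $\rho$ is continuous there. Once only $m$ is alive, $\rho=X_{mm}$. ∎

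**Proof of Theorem 1.** Let $\mathcal W$ be the event that the winner has index at least $r$. Put $\lambda=p_r$ and $\theta_l=\min(1,p_l/\lambda)$. On $\mathcal W$, Lemma 2 gives $\rho(t)\le\lambda$ for all $t$. Lemma 3 therefore applies at all times, and (9) gives

$$w_l(t)\le w_l(0)e^{\theta_l\lambda t}.\tag{7}$$

Let $A$ be the constant of Lemma 3. The event $E_1=\mathcal W\cap\{\bar w(0)>A\}$ has probability at most $4^{-r}$.

*Upper bound in (a).* Constants $C$ depend only on $s$, and we may assume that $r$ is large. We have $p_l=p_1l^{-s}$, with $p_1$ bounded away from $0$ and $1$. Set

$$t_0=\frac{2r}{p_1(1-p_1)}.$$

Then $\lambda t_0\le1$ for large $r$. By (7), on $\mathcal W\setminus E_1$ we have $\bar w\le eA$ throughout $[0,t_0]$. Since $\dot v_l\ge-p_l\bar w$, this gives

$$g_l\le v_l(t_0)+eAp_lt_0.\tag{8}$$

We discard two more events. Since $\sum_l\theta_l\le rs/(s-1)$, inequality (11) shows that $E_2=\{\sum_l\theta_lw_l(0)>Cr\}$ has probability at most $4^{-r}$ for a suitable $C$.

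Next, let $E_3$ be the part of $\mathcal W\setminus E_1$ on which mode 1 is alive at time $t_0$. We bound its probability by a change of variables. The divergence of (6) is $\sum_{l\text{ alive}}X_{ll}$, and each term is at least $p_l(1-p_l)$. Liouville's formula holds almost everywhere for Lipschitz fields. So the map $g\mapsto v(t_0)$ has Jacobian at least $e^{2r}$ almost everywhere on $E_3$.

Let $\gamma$ be the standard normal density. By (7) and (8), on $E_3$ we have $\gamma(g_l)\le\omega_l(v_l(t_0))$, where

$$\omega_l(y)=\begin{cases}\gamma(ye^{-\theta_l\lambda t_0}),&y>0,\\ \gamma\big((|y|-eAp_lt_0)_+\big),&y\le0.\end{cases}$$

Since $\theta_l\lambda\le p_l$ and $\lambda t_0\le1$,

$$\int\omega_l=\tfrac12e^{\theta_l\lambda t_0}+\tfrac12+\frac{eAp_lt_0}{\sqrt{2\pi}}\le1+Crl^{-s}.$$

Also $\sum_l\log(1+Crl^{-s})\le\int_0^\infty\log(1+Crx^{-s})\,dx=O(r^{1/s})$. Hence

$$\mathbb P(E_3)\le e^{-2r}\prod_l\int\omega_l\le e^{-2r+Cr^{1/s}}\le4^{-r}.$$

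Now work on $\mathcal W$ outside $E_1\cup E_2\cup E_3$. Since $w_1(t_0)=0$, inequalities (10) and (7) give

$$p_1\bar w(t_0)\le\lambda\sum_l\theta_lw_l(t_0)\le Cr^{1-s}.$$

For $l<r$, inequality (9) gives $w_l(t_0)\le\bar w(t_0)/(1-\lambda/p_l)$, and $1-\lambda/p_l\ge1-l/r$. Combining this with (8),

$$g_l\le u_l:=C\Big(\frac{r^{2-s}}{r-l}+rl^{-s}\Big)\qquad\text{for all }l<r.$$

These thresholds are deterministic. Because $2-s<1/s$,

$$\sum_{l<r}\min(u_l,1)\le C(r^{2-s}\log r+r^{1/s})\le Cr^{1/s}.$$

Finally, $\Phi(u)\le\frac12e^{\min(u,1)}$ for $u\ge0$. Thus

$$\mathbb P(\mathcal W)\le3\cdot4^{-r}+\prod_{l<r}\Phi(u_l)\le2^{-r}e^{Cr^{1/s}}.$$

*Lower bound in (a).* First let $r$ be large. Fix $m\le r$ and put $n=r+\lceil r^{1/s}\rceil$. Require that

- $g_m\ge1$;
- $g_l<0$ for every other $l\le\min(n,M)$;
- $\sum_{l>n}p_lw_l(0)\le\sum_{l>n}p_l$.

These events are independent. The last has probability at least $1/2$ by Markov's inequality. Together they have probability at least $2^{-n}\Phi(-1)$.

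If $n\ge M$, only $m$ is alive, and it wins. Otherwise

$$\rho_m(0)\ge p_m(1-p_m-Cr^{1-s}).$$

The right side is concave in $p_m\in[p_r,p_1]$. At $p_1$ it is bounded below by a positive constant, and at $p_r$ it equals $p_r(1-O(r^{1-s}))$. On the other hand, $p_n\le p_r(1-\frac12r^{1/s-1})$. Since $1/s-1>1-s$, we get $\rho_m(0)>p_n$. By Lemma 2, no mode beyond $n$ wins, so $m$ does.

This proves the bound for $r\ge r_0(s)$. For smaller $r$, use the bound at $r_0$ if $M\ge r_0$, and use $\pi_m\ge2^{-M}$ otherwise.

*Upper bound in (b).* Put $\mu=\chi/\sqrt{2\pi}$, fix $\delta\in(0,1)$, and let $D=1/(1-(1-\delta)^s)$. On $\mathcal W$, each coordinate $l\le(1-\delta)r$ either starts dead or dies. Variation of constants in (3), followed by (7), gives

$$g_l\le\chi p_l\int_0^\infty e^{-p_lt}\bar w(t)\,dt\le\chi\sum_m\frac{p_mw_m(0)}{1-\theta_m\lambda/p_l}\le\chi\sum_mp_m(1+D\theta_m)w_m(0).$$

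We split the last sum at $m=r$.

By (11), $\sum_{m\le r}w_m(0)\le Cr$ except with probability $4^{-r}$. Outside this exception and $E_1$, inequality (9) gives

$$\sum_{m\le r}p_mw_m(0)\le AP_r+Crp_r\le(A+C)P_r\to0.$$

For the remaining terms, note that $\sum_{m>r}p_m\theta_m\le jP_r+j^{-s}$ for every integer $j\geq1$. This sum therefore tends to zero. So $\sum_{m>r}p_m(1+D\theta_m)w_m(0)$ has mean at most $1/\sqrt{2\pi}+o(1)$. As a function of $g$, its squared Lipschitz constant is at most $(1+D)^2p_r=o(1/r)$. By Gaussian concentration, it exceeds its mean by $\delta$ with probability at most $4^{-r}$ for large $r$.

Outside these exceptions, $\mathcal W$ forces $g_l\le\mu+2\delta$ for all $l\le(1-\delta)r$. Hence

$$\mathbb P(\mathcal W)\le\Phi(\mu+2\delta)^{\lfloor(1-\delta)r\rfloor}+3\cdot4^{-r}.$$

Letting $\delta\to0$ after $r\to\infty$ proves the upper bound.

*Lower bound in (b).* Fix $\delta\in(0,\mu/2)$ and put $n=\lceil(1+\delta)r\rceil$. Since $r/M\le P_r\to0$, eventually $n<M$. Choose $D>1$ with $1-1/D>(1+\delta)^{-s}$. For $m\le r$, require that

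- $g_m\in[D,D+1]$;
- $g_l\le\mu-2\delta$ for every other $l\le n$;
- $\sum_{l>n}p_lw_l(0)\le\frac12$ and $\chi\sum_{l>n}p_l\big(g_l-\frac{p_l}{\delta p_n}\big)_+\ge\mu-\delta$.

The last event has probability tending to one. Indeed, both sums have variance at most $p_n\to0$. Their means tend to $1/\sqrt{2\pi}$, because for each fixed $j$ the indices above $jn$ carry mass $1-o(1)$ and satisfy $p_l/p_n\le j^{-s}$. The three events therefore have joint probability at least $c_\delta\Phi(\mu-2\delta)^n$, uniformly in $m$, with $c_\delta>0$.

On these events, $\bar w(0)\le\frac12+(D+1)P_n\le1$ for large $r$. So $\rho_m(0)\ge p_r(1-1/D)>p_n$, and by Lemma 2 no mode beyond $n$ wins.

It remains to exclude the other modes up to $n$. Put $U(t)=\chi\int_0^t\bar w$. The winner's weight eventually grows, so there is $t_1$ with $U(t_1)=1/(\delta p_n)$. Since $w_l(t)\ge(g_l-p_lU(t))_+$, we have $\chi\bar w\ge\mu-\delta$ on $[0,t_1]$.

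Each $w_l$ with $l\le n$ and $l\ne m$ therefore stays at most $\mu-2\delta$ on this interval. It follows that

$$\dot v_l\le-\frac{\delta}{\mu-\delta}\,p_l\dot U\le-\delta p_l\dot U.$$

Thus $v_l(t_1)\le\mu-1<0$, and $m$ wins. Letting $\delta\to0$ after $r\to\infty$ finishes the proof. ∎

### A.2 Section 5

Let $V(t)$ be the matrix whose rows solve (6), with $V(0)=G$.

**Proof of Theorem 2.** By Lemma 1, almost surely there is $T\geq1$ that is later than every death in the $K$ races. The entries of $V(T)$ are then positive at the winners and strictly negative elsewhere. By Lemma 4, $W(T)$ and $V(T)_+$ have the same support for small $\sigma$.

Supports can only shrink afterwards. If $W_2$ is frozen, the single alive entry of a row solves $\dot W_{km}=(X_\alpha)_{mm}W_{km}$, so it stays positive. ∎

**Proof of Corollary 1.** Some winner has index at least $r$ with probability at most $K\sum_{m\ge r}\pi_m$. For $r=\lceil(1+\delta)R\rceil$, this is zero if $r>M$, and otherwise it is $K^{-\delta+o(1)}$ by Thm. 1.

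Some mode $m\le r$ is missing from $\mathcal S$ with probability at most $r\exp(-K\min_{m\le r}\pi_m)$. For $r=\lfloor(1-\delta)R\rfloor$, this is at most $R\exp(-K^{\delta-o(1)})$.

When $s\le1$, Thm. 1 applies to both choices of $r$ because $P_r\le2P_{\lceil R\rceil}\to0$. ∎

**Proof of Theorem 3.** Put

$$\lambda=(1-\tfrac\delta2)p_n,\qquad\lambda'=(1-\delta)p_n,\qquad\Gamma=\max(1,\|G\|_F),\qquad T=\frac{2\log Q}{\delta p_n}.$$

Consider one row, and define $Z(t)=\max_l(1-\lambda/p_l)w_l(t)$. For alive $l$,

$$\rho_l\ge\lambda\iff(1-\lambda/p_l)w_l\ge\chi\bar w.$$

Let $A$ be the constant of Lemma 3. Except with probability $\Phi(2A/\delta)^n$, some $l\le n$ has $g_l>2A/\delta$, and then $Z(0)>A\ge1$. If also $\bar w(0)\le A$, the equivalence gives $\rho(0)\ge\lambda$. By Lemma 3, the event that $\bar w(0)>A$ and $\rho(0)\le\lambda$ has probability at most $4^{-n}$. So, with probability at least $1-2Ke^{-cn}$, every row has $Z(0)\ge1$ and $\rho(0)\ge\lambda$.

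Fix such a row. By Lemma 2, $Z(t)\ge\chi\bar w(t)>0$ for all $t$. Any index attaining $Z(t)$ therefore has $\rho_l\ge\lambda$ and $p_l>\lambda$. Consequently

$$Z(t)\ge e^{\lambda t},\qquad\bar w(t)\ge\lambda Z(t)\ge\lambda e^{\lambda t}.$$

Let $p_m\le\lambda'$. We integrate (6), using $w_m(t)\le\Gamma e^{p_mt}$ and $e^{\lambda T}=Qe^{\lambda'T}$:

$$v_m(T)\le\Gamma e^{\lambda'T}-\chi p_M(e^{\lambda T}-1)\le1-2\Gamma e^{\lambda'T}\le-1.$$

It remains to transfer this to (1). We have $\Gamma\le Q/3$ and $1\le T\le2Q^2/(3\delta)$. The error in Lemma 4 thus satisfies

$$\Delta\le\tfrac{64}{81}L\delta^{-2}Q^{\,8+8p_1/(\delta p_n)}\sigma^2<1.$$

Hence $W_{km}(T)=0$ for every $k$. ∎

### A.3 Section 6

For a nonempty set $J$ of matrix entries, let $\Theta_J$ be the product of two spheres: the unit sphere for $W_2$, and the unit sphere of matrices $W$ supported in $J$. While the support of $W$ is $J$, equation (5) is the gradient ascent flow of $\mathcal E$ on $\Theta_J$.

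We use two published results.

- The gradient flow of an analytic function on a compact analytic Riemannian manifold converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ map of a manifold to itself with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019).

Call a critical point a *strict saddle* if its Hessian has a positive eigenvalue. Applied to the time-one map, the second result shows that the smooth flow on $\Theta_J$ converges to a strict saddle only from a null set.

**Proof of Theorem 4.** *(a) and (b).* The support changes finitely often, so the first result gives convergence.

Let $\mathcal B_J$ be the set of points with support $J$ whose trajectory converges to a strict saddle of $\Theta_{J_\infty}$, where $J_\infty$ is the final support. We show by induction on $|J|$ that $\mathcal B_J$ is null in $\Theta_J$.

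The points of $\mathcal B_J$ whose support never changes form a null set by the second result. Every other point first reaches $\mathcal B_{J'}$ for some $J'\subsetneq J$. It therefore lies in the image of $\mathbb R\times\mathcal B_{J'}$ under the smooth flow map $\mathbb R\times\Theta_{J'}\to\Theta_J$. The domain has dimension at most $\dim\Theta_J$, and $\mathbb R\times\mathcal B_{J'}$ is null in it. Its image is thus null, which completes the induction.

Conditioned on its support $J$, the initial point has a density on $\Theta_J$. So almost surely the limit is critical with negative semidefinite Hessian on $\Theta_{J_\infty}$. The same then holds on the submanifold given by the limit's own support, and Lemma 5 proves (a).

If $q=0$, the energy is almost surely positive at initialization, and it never decreases. Lemma 5 then proves (b).

*(c).* Lemma 5 applies, so $W_2=bv^\top$ with unit vectors $b,v$, and $\operatorname{rank}W\le q+1$. Put $f=W^\top v$. First-order optimality gives $v_k(X_\alpha f)_m=2\mathcal EW_{km}$ on the support of $W$, and $v_k(X_\alpha f)_m\le0$ off it. Thus row $k$ of $2\mathcal EW$ is $(v_kX_\alpha f)_+$. Every row is a multiple of $(X_\alpha f)_+$ or of $(-X_\alpha f)_+$, so the rank is at most two.

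*(d).* Take $M=K=q+1$. Let $\Lambda$ be the Laplacian of the star centered at mode 1, minus $1/(2q)$ times the Laplacian of the complete graph on the $q$ leaves. Its eigenvalues are $0$, with eigenvector $\mathbf 1$, then $1/2$ with multiplicity $q-1$, and $q+1$. Put

$$D=\operatorname{diag}(1,-1,\dots,-1),\qquad Y=D(\tfrac14I-\Lambda)D.$$

The matrix $Y$ has $q$ negative eigenvalues and one positive eigenvalue. All its entries are negative.

To realize $Y$ as $X_\alpha$, take one sample $x[m]=e_m$ per mode and set $\alpha_{ml}=|Y_{ml}|/2$. This matches the off-diagonal entries. As $a_m'$ increases from $1$, the $m$-th diagonal entry decreases continuously from a positive value to $-\infty$, so it can be matched too.

Now restrict to diagonal $W$. For any unit vector $v$, the vector $f=Wv$ has $\|f\|_1\le1$. Therefore

$$f^\top Yf\le\frac{(\mathbf 1^\top Df)^2}{4M}\le\frac1{4M}.$$

Equality holds exactly when $Df=\pm\mathbf 1/M$. This is attainable, and it forces $W=I/\sqrt M$.

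Since $\max_{W_2}2\mathcal E=\lambda_{\max}(WYW)$, every maximizer of $\mathcal E$ among diagonal $W\geq0$ has $W=I/\sqrt M$. By compactness, all such points with nearly maximal energy have diagonal entries bounded away from zero. The initialization is such a point with positive probability. Its trajectory stays diagonal and does not lose energy, so its limit has rank $q+1$. ∎

## B Other Lemmas

**Lemma 3 (Consequences of slow growth).** Let $\lambda>0$ and $\theta_l=\min(1,p_l/\lambda)$. At any time of the race with $\rho\le\lambda$,

$$p_l(w_l-\bar w)\le\dot w_l\le\lambda\theta_lw_l\quad\text{for all }l,\tag{9}$$

$$\sum_lp_l(\bar w-w_l)_+\le\lambda\sum_l\theta_lw_l\mathbf 1[w_l>\bar w].\tag{10}$$

Moreover, there is an absolute constant $A\ge1$ such that, whenever $\lambda\le p_n$,

$$\mathbb P\big[\rho(0)\le\lambda,\ \bar w(0)>A\big]\le4^{-n}.$$

**Proof.** The first inequality in (9) uses $\chi\le1$. The second uses $\rho_l\le\min(\lambda,p_l)$. Both are immediate for dead coordinates. Since $\sum_lp_l(w_l-\bar w)=0$, the left side of (10) equals $\sum_lp_l(w_l-\bar w)_+$. Applying (9) proves (10).

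For independent copies $Y_l$ of a random variable $Y$, and any weights $\theta_l\in[0,1]$, the inequalities of Markov and Jensen give

$$\mathbb P\Big[\sum_l\theta_lY_l\ge y\Big]\le e^{-y}\big(\mathbb Ee^{Y}\big)^{\sum_l\theta_l}.\tag{11}$$

At time zero, take $Y_l=w_l\mathbf 1[w_l>A]-(A-w_l)_+$. Suppose that $\rho\le\lambda$ and $\bar w>A$. Then (10) and $p_l\ge\lambda\theta_l$ imply $\sum_l\theta_lY_l\ge0$. Also,

$$\mathbb Ee^{Y_l}\le e^{-A}\,\mathbb Ee^{w_l}+\mathbb E\big[e^{w_l}\mathbf 1[w_l>A]\big],$$

which is at most $1/4$ for a large absolute constant $A$. Since $\sum_l\theta_l\ge n$, inequality (11) finishes the proof. ∎

**Lemma 4 (Training follows the races).** Let $T\ge1$ and $\Gamma=\max(1,\|G\|_F)$. Suppose that

$$\Delta:=144\,LT^2\Gamma^4e^{4p_1T}\sigma^2<1.$$

Then the solution of (1) started from (4) exists on $[0,T]$. On this interval $W=\sigma\tilde V_+$ for a matrix $\tilde V$ with $\|\tilde V-V\|_F\le\Delta$.

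**Proof.** Start $\tilde V$ at $G$. Let each entry equal $W_{km}/\sigma$ while it is alive. Once it is dead, give it derivative $(WX)_{km}/\sigma$, which is nonpositive. Then $W=\sigma\tilde V_+$. With $S=W_2^\top W_2$,

$$\dot{\tilde V}=\tilde V_+X+E,\qquad E=\mathbf 1[W>0]\odot\big(S\tilde V_+X_\alpha-\tilde V_+X\big).$$

The map $V\mapsto V_+X$ is $p_1$-Lipschitz, so $\|V(t)\|_F\le\Gamma e^{p_1t}$. Put $B=2\Gamma e^{p_1T}$, so that $\Delta=9LT^2B^4\sigma^2$.

Consider the largest initial subinterval of $[0,T]$ on which $\|\tilde V-V\|_F\le1$ and $\|S-I\|_2\le1$. There $\|\tilde V\|_F\le B$, and (2) gives

$$\|X_\alpha-X\|_2\le2L\sigma^2B^2\le1,\qquad\|X_\alpha\|_2\le2.$$

We have $\dot S=SWX_\alpha W^\top+WX_\alpha W^\top S$, or $\dot S=0$ if $W_2$ is frozen. Hence $\|S-I\|_2\le8T\sigma^2B^2<1$. It follows that $\|E\|_F\le18LT\sigma^2B^3$, and Grönwall's inequality gives

$$\|\tilde V-V\|_F\le18LT^2\sigma^2B^3e^{p_1T}\le\Delta<1.$$

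Both defining inequalities are strict and the weights stay bounded, so the subinterval is all of $[0,T]$. ∎

**Lemma 5 (Second-order critical points).** Let $(W_2,W)\in\Theta$ have $\mathcal E>0$, and let $J$ be the support of $W$. Suppose that the point is critical on $\Theta_J$ with negative semidefinite Hessian. Then $W_2=bv^\top$ for unit vectors $b,v$, and $\operatorname{rank}W\le q+1$. If $q=0$, we can take $v\ge0$, and $W=ve_m^\top$ for some $m$.

**Proof.** Put $\lambda=2\mathcal E$ and $C=WX_\alpha W^\top$. Criticality says that

$$W_2C=\lambda W_2,\qquad(W_2^\top W_2WX_\alpha)_{km}=\lambda W_{km}\quad\text{for }(k,m)\in J.\tag{12}$$

The Hessian is that of $\mathcal E-\frac\lambda2(\|W_2\|_F^2+\|W\|_F^2)$, restricted to the tangent space.

*The top layer has rank one.* Suppose not, and fix $(k,m)\in J$. The row space of $W_2$ then contains a unit vector $u=W_2^\top y$ with $u_k=0$. The vector $\big((yy^\top-I)W_2,\,0\big)$ is tangent, and by (12) the Hessian form vanishes on it.

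A semidefinite form that vanishes on a vector pairs it to zero with every vector. Pair it with $(0,H)$, where $H$ is supported in $J$ and orthogonal to $W$. This gives

$$0=\big\langle(uu^\top-W_2^\top W_2)WX_\alpha,H\big\rangle=\big\langle uu^\top WX_\alpha,H\big\rangle.$$

So the restriction of $uu^\top WX_\alpha$ to $J$ is a multiple of $W$. Pairing with $W$ shows that the multiple is $u^\top Cu=\lambda$. At the entry $(k,m)$ this reads $0=\lambda W_{km}$, a contradiction. Hence $W_2=bv^\top$.

*The rank of $W$.* Let $w_k$ be row $k$ of $W$, and put $f=W^\top v$. By (12),

$$\lambda\|w_k\|^2=v_k\,w_k^\top X_\alpha f=\lambda v_k^2.$$

For the nonzero rows, put $u_k=w_k/v_k$. These are unit vectors, and $f=\sum_kv_k^2u_k$.

Take numbers $\eta_k$, indexed by the nonzero rows, with $\sum_k\eta_k=0$. Multiply both $v_k$ and $w_k$ by $\sqrt{1+t\eta_k/v_k^2}$. This curve stays in $\Theta_J$ and replaces $f$ by $f+th$, where $h=\sum_k\eta_ku_k$. The second derivative of $\mathcal E$ along it is $h^\top X_\alpha h$, which must be nonpositive.

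So $X_\alpha$ is negative semidefinite on the span of the differences $u_k-u_l$. That span has dimension at most $q$, and therefore $\operatorname{rank}W\le q+1$.

*The case $q=0$.* All $u_k$ now equal one unit vector $u$. After changing the signs of $b$ and $v$ if necessary, $W=vu^\top$ with $u,v\ge0$. Let $S$ be the support of $u$. Varying $u$ on the unit sphere of $\mathbb R^S$ shows that $u$ is an eigenvector for the largest eigenvalue of $(X_\alpha)_S$. By Perron–Frobenius, a positive eigenvector of this matrix belongs to its least eigenvalue, which is simple. Hence $|S|=1$. ∎
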